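# The Optimal Worst-Case Stationarity Rate of Continuous Federated PCA on the Grassmann Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated principal component analysis (PCA) lets devices learn a shared model of normal traffic. For the FedPG algorithm, Nguyen et al. state a stationarity rate of $O(1/T)$ after $T$ rounds, and of $O(1/(C^2T))$ with $C$ local steps. We determine the limit for all methods whose iterates, once the random choices are fixed, depend continuously on the data. For rank $k$, dimension $d$ and data of spectral norm at most one, the optimal worst-case squared gradient norm of the best of $T$ iterates is $\min\{k/T,k^2/T^2\}$. This value is exact when one of $k,T$ divides the other and $d\ge2(T+2k)^2$. It is correct within a factor of 36 whenever $d\ge8\max\{k,T\}$. The lower bound allows unlimited computation and communication, and holds even for identical clients. It follows from a new Borsuk–Ulam theorem for the orthogonal group.

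## I. Introduction

Networks of small devices need intrusion detectors that can be trained without labels and without pooling traffic. PCA suits this task: it fits a $k$-dimensional subspace to normal records and flags those that lie far from it. Nguyen et al. [1] train this detector by consensus ADMM, with local gradient steps on the Grassmann manifold. The rate they state for their algorithm, FedPG, improves without limit as the number of local steps grows. We ask how much local work can achieve, in FedPG or in any redesign of it.

Query lower bounds do not settle this question, since a client with unlimited resources may know the entire covariance matrix. We use a different property. FedPG is built from gradient steps, QR retractions and averages. Once its initial point and client schedule are fixed, every iterate is a *continuous function of the data*. This property alone determines the best possible rate.

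Our contributions, for data of spectral norm at most one, are as follows.

- We show that the optimal worst-case squared gradient norm of a continuous method with $T$ iterates has order $\min\{k/T,k^2/T^2\}$ when $d\ge8\max\{k,T\}$. The constant is exactly one when $k\mid T$ or $T\mid k$, and $d\ge2(T+2k)^2$.
- For $T\le k$ and $d\ge18k^2$, we show that a single $d\times k$ exchange per client and round already comes within a factor of 16 of every continuous method. We also rule out $O(1/(C^2T))$ as a guarantee uniform over the data.
- For every integer $j\ge1$ and all large $d$, we show that exactly $kj+1$ continuous rules are needed to produce a $k$-frame with gradient norm below $1/j$.

The hard data are chosen after the random choices of the method. Our bounds therefore concern guarantees that hold for every start, which is the kind stated in [1]. They do not restrict high-probability guarantees for fixed data, or discontinuous procedures such as an exact eigendecomposition.

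Section II reviews earlier work and Section III defines the model. Section IV proves the bounds, Section V applies them, and Section VI concludes.

## II. Related Works

### A. Federated PCA

The consensus formulation of [1] has been extended to personalized models [2] and to sparse Newton methods [3]. These works design particular algorithms. Our bounds concern the unregularized problem and a whole class of algorithms.

### B. Lower Bounds for Optimization and Eigenproblems

Carmon et al. [4] prove an $\Omega(1/T)$ bound on the squared gradient norm after $T$ gradient queries, for general smooth functions. The closest results for PCA are those of Kuczyński [5] and Chou [6]. In high dimension, deterministic methods need order $1/\epsilon$ matrix–vector products to find one eigenpair with residual $\epsilon$. Randomized query bounds for leading eigenspaces appear in [7], and round bounds for distributed convex problems in [8].

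All of these bounds limit the information available to the algorithm, and they vanish once it has the whole input. Ours assume continuity instead, and give the dependence on $k$ together with the leading constant.

### C. Topological Complexity

Smale [9] bounded the branching of root-finding algorithms through the genus of Schwarz [10]. Grove and Pedersen [11] studied obstructions to exact continuous diagonalization. Blagojević and Karasev [12] computed the genus of the Stiefel manifold under signed permutations of the columns. We know of no earlier bound of this type that gives a rate for approximately invariant subspaces.

We borrow several tools. Recording how early a cohomology class dies is the idea behind Volovikov's index [13]. Our Koszul complexes are those of Benson and Carlson [14]. The end of the proof of Theorem 2 combines the ghost lemma [15] with a depth argument modeled on Hochster's canonical element [16].

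## III. Problem Formulation

### A. Continuous Methods for Federated PCA

Each of $N$ clients holds a matrix $X_i$ whose columns are records in $\mathbb R^d$. Put $A=\frac1N\sum_iX_iX_i^\top$ and let $1\le k\le d$. PCA minimizes $\operatorname{tr}((I-UU^\top)A)$ over *frames*, that is, matrices $U\in\mathbb R^{d\times k}$ with $U^\top U=I$. The Grassmann gradient is $-2(I-UU^\top)AU$.

For $Z\in\mathbb R^{d\times k}$ of full rank, define

$$U=Z(Z^\top Z)^{-1/2},\qquad G(A,Z)=4\|(I-UU^\top)AU\|_F^2 .$$

A rank-deficient $Z$ specifies no rank-$k$ model, and we set $G(A,Z)=\infty$.

**Assumptions.**

- **A1:** Each client has a fixed number of records, at least $d$, and $\|X_i\|_2\le1$. Hence $0\preceq A\preceq I$. We call such data *admissible*.
- **A2:** The method reports $Z^1,\dots,Z^T\in\mathbb R^{d\times k}$, each a continuous function of the admissible data.

We study the quantity

$$\mathcal R(d,k,T)=\inf_{\text{methods}}\ \sup_{\text{data}}\ \min_{1\le t\le T}G(A,Z^t).$$

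A2 also covers methods that report subspaces continuously. The admissible set is convex, so such maps lift to frames.

### B. Two Examples

**FedPG [1].** Let
$$F_i(U)=\|(I-UU^\top)X_i\|_F^2+\langle Y_i,U-Z\rangle+\tfrac\rho2\|U-Z\|_F^2 .$$
Starting from a frame $U_i$, each sampled client repeats $C$ times

$$U_i\leftarrow\operatorname{qf}\big(U_i-\eta(I-U_iU_i^\top)\nabla F_i(U_i)\big).$$

Here $\operatorname{qf}$ is the orthonormal factor of the QR decomposition with positive diagonal. The coordinator sets $Z$ to the mean of $U_i+Y_i/\rho$ over the sampled clients, and these clients add $\rho(U_i-Z)$ to $Y_i$.

The argument of $\operatorname{qf}$ has left inverse $U_i^\top$, so it always has full rank. Thus A2 holds for every fixed start and schedule.

**Algorithm 1 (subspace iteration).** Let $B=I+A$ and fix a frame $U$. For $t=1,\dots,T$:

1. Repeat $C$ times: $U\leftarrow BU(U^\top B^2U)^{-1/2}$.
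2. Report $Z^t=U$.

For $C=1$, a round costs one $d\times k$ exchange with each client. For larger $C$, the clients may instead upload $X_iX_i^\top$ once.

## IV. Convergence Analysis

We first show that the orthogonal group cannot be covered by a few sets of a certain kind. A method that is too accurate would produce such a cover. We then analyze Algorithm 1 and combine the two bounds.

**Notation.** Let $\mathbb F=\mathbb F_2$. The group $\Gamma$ of diagonal $d\times d$ sign matrices acts on $O(d)$ by left multiplication. Its cohomology ring is $S=\mathbb F[y_1,\dots,y_d]$, with $\deg y_i=1$. The elementary symmetric polynomials $e_1,\dots,e_d$ form a regular sequence in $S$.

Unless stated otherwise, a *complex* is a cochain complex of $\mathbb F\Gamma$-modules, and tensor products are over $\mathbb F$ with the diagonal action. A *morphism* is a morphism in the derived category. We write $M[j]^i=M^{i+j}$, and $\tau_\nu M\subseteq M$ for the canonical truncation to degrees at most $\nu$.

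Let $\mathbb H(M)=\bigoplus_j\operatorname{Hom}(\mathbb F,M[j])$, a graded $S$-module. For the singular cochains $\mathsf C(\Omega)$ of a $\Gamma$-space, this is the equivariant cohomology $H_\Gamma^*(\Omega)$. The *unit* is the map $\mathbb F\to\mathsf C(\Omega)$ given by the constant cochain $1$.

We use four standard facts.

- **F1** (Borel [17]). $H^*_\Gamma(O(d))=S/(e_1,\dots,e_d)$ as an $S$-algebra.
- **F2.** If $M$ has no cohomology above degree $\nu$, every morphism $M\to M'$ factors through $\tau_\nu M'$.
- **F3** ([18, Thm. 16.6]). Let $x_1,\dots,x_k$ be a regular sequence on a finitely generated $S$-module $\bar S$. If a power of $(x_1,\dots,x_k)$ annihilates a finitely generated module $\mathsf M$, then $\operatorname{Ext}_S^j(\mathsf M,\bar S)=0$ for $j<k$.
- **F4.** Represent $x\in S$ of degree $q$ by a chain map $\hat x:\mathsf P[-q]\to\mathbb F$, where $\mathsf P$ is a projective resolution of $\mathbb F$. Its cone is $K(x)=\mathbb F\oplus\mathsf P[1-q]$, and we call the second summand *non-unit*. A chain map $u:\mathbb F\to M$ with $xu=0$ in $\mathbb H(M)$ extends to a chain map on $K(x)$, because $u\hat x$ is null-homotopic. Put $K(x_1,\dots,x_r)=\bigotimes_iK(x_i)$. For a regular sequence, the long exact sequences give $\mathbb H(K(x_1,\dots,x_r))=S/(x_1,\dots,x_r)$.

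### A. Bound on a Single Split Set

Partition $\{1,\dots,d\}$ into sets $I_1,\dots,I_m$ of size at most $n$. Let $V_j\subseteq\mathbb R^d$ be the corresponding coordinate subspaces, and put $\nu=n+k-2$.

Call a $\Gamma$-invariant open set $\Omega\subseteq O(d)$ *split* if it carries continuous maps $E_j,w_j$ $(1\le j\le m)$ with these properties:

- The $E_j(g)$ are orthogonal projectors on $\mathbb R^k$ with sum $I$, and $E_j(\gamma g)=E_j(g)$ for $\gamma\in\Gamma$.
- Each $w_j(g):\mathbb R^k\to V_j$ is linear and injective on $\operatorname{ran}E_j(g)$, and $w_j(\gamma g)=\gamma w_j(g)$.

**Lemma 1.** *If $\Omega$ is split, then some power of each of $e_{d-k+1},\dots,e_d$ annihilates the unit in $\mathbb H(\tau_\nu\mathsf C(\Omega))$.*

*Proof.* The ranks $p_j$ of the $E_j$ are invariant and locally constant. Treating the finitely many rank patterns separately, we may assume they are constant. Let $\mathfrak b\subseteq S$ be the annihilator of the unit, and let $f_j(z)=\prod_{i\in I_j}(z+y_i)$. We claim that

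$$z^{p_j}\text{ divides }f_j(z)\text{ modulo every prime }\mathfrak p\supseteq\mathfrak b.\tag{1}$$

This suffices. It implies that $z^k$ divides $\prod_jf_j=z^d+e_1z^{d-1}+\dots+e_d$ modulo every such prime, so the last $k$ coefficients lie in $\sqrt{\mathfrak b}$.

Fix $j$ with $p=p_j\ge1$. Let $\tilde\Omega$ be the space of pairs $(g,\xi)$, where $g\in\Omega$ and $\xi$ is a line in $\operatorname{ran}E_j(g)$. Let $\Sigma$ be the sphere bundle of $\operatorname{Hom}(\xi,V_j)$ over $\mathbb{RP}^{k-1}$. It is a closed manifold of dimension at most $\nu$. Normalizing $w_j(g)|_\xi$ gives an equivariant map $\tilde\Omega\to\Sigma$ over $\mathbb{RP}^{k-1}$, on which $\Gamma$ acts trivially.

Let $z$ be a cocycle on $\mathbb{RP}^{k-1}$ representing the first Stiefel–Whitney class of $\xi$. Its pullbacks are $\Gamma$-invariant. Multiplication by $z^i$ on the $i$-th summand defines

$$M_\Sigma=\operatorname{cone}\Big(\bigoplus_{i=0}^{p-2}\mathbb F[-i]\to\mathsf C(\Sigma)\Big),\qquad M_\Omega=\operatorname{cone}\Big(\bigoplus_{i=0}^{p-2}\mathsf C(\Omega)[-i]\to\mathsf C(\tilde\Omega)\Big).$$

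Pullback gives a chain map $M_\Sigma\to M_\Omega$. By the Leray–Hirsch theorem, multiplication by $z^{p-1}$ is a quasi-isomorphism $\mathsf C(\Omega)\to M_\Omega[p-1]$. The unit therefore factors as

$$\mathbb F\xrightarrow{\ z^{p-1}\ }M_\Sigma[p-1]\longrightarrow\mathsf C(\Omega).$$

The middle complex has no cohomology above degree $\nu$, so by F2 the second arrow lifts to $\tau_\nu\mathsf C(\Omega)$. The lifted composite is still the unit, since this truncation does not change $\mathbb H^0$.

In $H^*_\Gamma(\Sigma)$ we have $z^k=0$. We also have $f_j(z)=0$, because this is the mod 2 Euler class of $\operatorname{Hom}(\xi,V_j)$. Hence the unit is the image of $z^{p-1}$ under an $S$-linear map from the finitely generated module

$$\mathsf M=S[z]\big/\big((z^k,f_j)+S+Sz+\dots+Sz^{p-2}\big).$$

In particular, $\operatorname{Ann}\mathsf M\subseteq\mathfrak b$.

Suppose that $z^p$ does not divide $f_j$ modulo a prime $\mathfrak p$. Over the residue field of $\mathfrak p$, the ideal $(z^k,f_j)$ then equals $(z^o)$ with $o\le p-1$, so $\mathsf M$ becomes zero. Nakayama's lemma gives $\mathsf M_{\mathfrak p}=0$, and thus $\mathfrak b\not\subseteq\mathfrak p$. This proves (1). ∎

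### B. Bound on the Number of Split Sets

**Theorem 2.** *If $O(d)$ is covered by split sets $\Omega_1,\dots,\Omega_L$, then*

$$(k+L-1)\nu+L-1\ \ge\ kd-\tfrac12k(k+1).\tag{2}$$

*Proof.* Call the left side $\ell$ and the right side $\delta$, and suppose that $\ell<\delta$. We show that the unit of $M=\mathsf C(O(d))$ is zero, which contradicts F1.

**Filtering the group.** By F1 and F4, the unit extends to each $K(e_i)$. Cup products give a chain map $K(e_1,\dots,e_d)\to M$, which is an isomorphism on $\mathbb H$.

This map is a quasi-isomorphism. Otherwise its cone, whose cohomology is bounded, has a lowest nonzero cohomology module. That module has a nonzero fixed vector because $\Gamma$ is a 2-group, and so $\mathbb H$ of the cone is nonzero.

Put $Q=K(e_1,\dots,e_{d-k})$ and $\bar S=\mathbb H(Q)=S/(e_1,\dots,e_{d-k})$. Then

$$M\simeq Q\otimes K(e_{d-k+1},\dots,e_d).$$

Let $W_s$ be the subcomplex spanned by tensors in which at most $s$ of the last $k$ factors are non-unit. Thus $W_{-1}=0$ and $W_k\simeq M$. Each $W_s/W_{s-1}$ is quasi-isomorphic to a finite sum of shifts of $Q$.

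Since $\sum_{i>d-k}(i-1)=\delta$, the last quotient is $Q[-\delta]$. It has no cohomology below degree $\delta$.

**Filtering the cover.** Set $x_i=e_{d-k+i}^{\,a}$ for $1\le i\le k$, with $a$ large. This sequence is regular on $\bar S$. Lemma 1 and F4 give chain maps that extend the units,

$$\phi_{l,i}:K(x_i)\to\tau_\nu\mathsf C(\Omega_l)\subseteq\mathsf C(\Omega_l).$$

Let $K=K(x_1,\dots,x_k)$. For nonempty $\sigma\subseteq\{1,\dots,L\}$, let $\Omega_\sigma=\bigcap_{l\in\sigma}\Omega_l$. Restrict the values of the $\phi_{l,i}$ with $l\in\sigma$ to $\Omega_\sigma$, and multiply them in lexicographic order. This gives a chain map $K^{\otimes\sigma}\to\mathsf C(\Omega_\sigma)$.

The cup product is associative, unital and natural. When $\sigma$ grows, these maps therefore carry the insertion of units to the restriction of cochains. We obtain a chain map of total Čech complexes,

$$\phi:\ \mathcal N=\operatorname{Tot}\bigoplus_\sigma K^{\otimes\sigma}[1-|\sigma|]\ \longrightarrow\ \check M=\operatorname{Tot}\bigoplus_\sigma\mathsf C(\Omega_\sigma)[1-|\sigma|].$$

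By Mayer–Vietoris, restriction is a quasi-isomorphism $M\to\check M$.

As a graded module, $\mathcal N$ is a sum of blocks indexed by pairs $(\sigma,J)$. Here $J\subseteq\sigma\times\{1,\dots,k\}$ lists the non-unit factors. With its internal differential, each block is a shift of $\mathsf P^{\otimes J}\simeq\mathbb F$. Assign to it the *level* $|J|-|\sigma|+1$.

The remaining terms of the differential either apply some $\hat x_i$ or enlarge $\sigma$. Both operations lower the level by one. The blocks of level at most $s$ thus form a subcomplex $\mathcal N_s$, with $\mathcal N_{-L}=0$. The sum of the units of the blocks $(\{l\},\varnothing)$ is an invariant cocycle in $\mathcal N_0$, and $\phi$ sends it to the unit of $\check M$.

**Bounding the degrees.** A block of level at most $k$ has $|J|\le k+L-1$. Each non-unit factor maps to a cochain of degree at most $\nu$, and the Čech degree is at most $L-1$. So $\phi|_{\mathcal N_k}$ vanishes above degree $\ell$, and its image lies in $\tau_\ell\check M$.

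As $\ell<\delta$, F2 shows that the composite $\mathcal N_k\to M\to W_k/W_{k-1}$ is zero. Therefore

$$\mathcal N_k\to M\ \text{ factors through }\ W_{k-1}.\tag{3}$$

**Lowering the level.** We claim that

$$\text{for }s\le k,\text{ every morphism }\mathcal N_s\to Q[j]\text{ vanishes on }\mathcal N_{s-1}.\tag{4}$$

The groups $\mathcal E^s=\bigoplus_j\operatorname{Hom}(\mathcal N_s/\mathcal N_{s-1},Q[j])$ form a complex under the connecting morphisms. These morphisms are induced by the level-lowering terms, so on each block they are multiplication by $x_i$ or by $1$. Hence

$$\mathcal E=\operatorname{Hom}_S(\Lambda,\bar S),$$

where $\Lambda$ is the following finite free chain complex over $S$. It is defined like $\mathcal N$, with $K$ replaced by the ordinary Koszul complex $\mathcal K$ of $x_1,\dots,x_k$ and with tensor products over $S$. Its homological degree is the level.

We need two properties of $\Lambda$. First, inverting any $x_i$ makes every $\mathcal K^{\otimes\sigma}$ exact. So a power of $(x_1,\dots,x_k)$ annihilates $H_*(\Lambda)$.

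Second, $H_i(\Lambda)=0$ for $i<0$. To see this, let $\mathcal I$ be the total complex of the unit $S\to\mathcal K$, with $S$ in degree $0$ and $\mathcal K_i$ in degree $i-1$. Cancelling $S\to\mathcal K_0$ shows that $\mathcal I$ is homotopy equivalent to a complex in nonnegative degrees. The same then holds for $\mathcal I^{\otimes L}$. Expanding this power shows that the kernel of the surjection $\mathcal I^{\otimes L}\to S$ is $\Lambda$, shifted down by one. The resulting exact sequence

$$H_i(S)\to H_i(\Lambda)\to H_{i-1}(\mathcal I^{\otimes L})$$

has zero ends for $i<0$.

These two properties, F3, and the spectral sequence $\operatorname{Ext}_S^j(H_i(\Lambda),\bar S)\Rightarrow H^{i+j}(\mathcal E)$ give $H^s(\mathcal E)=0$ for $s<k$.

We now prove (4) by induction on $s$. It is trivial for $s\le1-L$. Given $\psi:\mathcal N_s\to Q[j]$, its restriction to $\mathcal N_{s-1}$ vanishes on $\mathcal N_{s-2}$ by induction. The restriction thus comes from some $\beta\in\mathcal E^{s-1}$. It extends to $\mathcal N_s$, so $\beta$ is a cocycle. Since $s-1<k$, $\beta$ is a coboundary. It therefore factors through the connecting morphism $\mathcal N_{s-1}/\mathcal N_{s-2}\to\mathcal N_{s-2}[1]$, and so it vanishes on $\mathcal N_{s-1}$. This proves (4).

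**Combining the bounds.** Suppose that $\mathcal N_s\to M$ factors through $W_{s-1}$, where $1\le s\le k$. By (4), the induced morphism to $W_{s-1}/W_{s-2}$ vanishes on $\mathcal N_{s-1}$. Hence $\mathcal N_{s-1}\to M$ factors through $W_{s-2}$.

Starting from (3) and repeating this $k$ times, we find that $\mathcal N_0\to M$ factors through $W_{-1}=0$. The unit of $M$ factors through $\mathcal N_0$, so it is zero. ∎

### C. Lower Bound on the Gradient

Take a partition with $n=\lceil d/m\rceil$. The left side of (2) equals $(k+L-1)(n+k-1)-k$. Since $n-1<d/m$, no cover by $L$ split sets exists if

$$(k+L-1)\Big(\frac dm+k\Big)\le kd-\frac{k^2}2.\tag{5}$$

**Lemma 3.** *Suppose (5) holds with $m\ge2$. For every continuous method:*

1. *If $m=2$ and $L=qT$ for an integer $q\ge1$, some admissible data give $\min_tG(A,Z^t)\ge q$.*
2. *If $L=T$, some admissible data give $\min_tG(A,Z^t)\ge(m-1)^{-2}$.*

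*In both cases all clients hold the same data, up to zero columns.*

*Proof.* Let $\Delta=1/(m-1)$, and let $D$ act on $V_j$ as the scalar $\lambda_j=(j-1)\Delta$. For $g\in O(d)$, give every client the matrix $g^\top D^{1/2}g$, padded with zero columns. These data are $\Gamma$-invariant, and $A=g^\top Dg$.

On the open set where $Z^t$ has full rank, let $U$ be its frame and put

$$\Theta=U^\top AU,\qquad R=AU-U\Theta,\qquad w_j=\pi_j\,g\,U,$$

where $\pi_j$ projects onto $V_j$. Then $\Theta$ and $R$ are invariant, $w_j$ is equivariant, and $G=4\|R\|_F^2$.

*Part 1.* Choose distinct $\theta_1,\dots,\theta_q\in(0,1)$. Let $\Omega_{t,b}$ be the set where $Z^t$ has full rank and $\theta_b$ is not an eigenvalue of $\Theta$. On it, let $E_1$ and $E_2$ be the spectral projectors of $\Theta$ below and above $\theta_b$. Since

$$\|w_1v\|^2=v^\top(I-\Theta)v,\qquad\|w_2v\|^2=v^\top\Theta v,$$

the set $\Omega_{t,b}$ is split.

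By Theorem 2, some $g$ lies in none of these $qT$ sets. There, every full-rank iterate has all the $\theta_b$ as eigenvalues of $\Theta$. Since $A^2=A$,

$$G=4\operatorname{tr}(\Theta-\Theta^2)\ge4\sum_b\theta_b(1-\theta_b).$$

Let all $\theta_b\to1/2$. The function $\min_tG$ is upper semicontinuous on the compact group $O(d)$, so it attains a value of at least $q$.

*Part 2.* Let $\Omega_t$ be the set where $Z^t$ has full rank and $\|R\|_2<\Delta/2$. For a unit vector $v$ and real $\lambda$,

$$\|(A-\lambda I)Uv\|^2=\|(\Theta-\lambda I)v\|^2+\|Rv\|^2.\tag{6}$$

Applying (6) to eigenpairs of $\Theta$ shows that, on $\Omega_t$, its eigenvalues lie in the disjoint intervals $(\lambda_j-\Delta/2,\lambda_j+\Delta/2)$. The corresponding spectral projectors $E_j$ are therefore continuous and sum to $I$.

For a unit vector $v\in\operatorname{ran}E_j$ and $\lambda=\lambda_j$, the right side of (6) is below $\Delta^2/2$. If $w_jv=0$, the left side would be at least $\Delta^2$. Thus $\Omega_t$ is split.

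By Theorem 2, some $g$ lies in no $\Omega_t$. There, $G(A,Z^t)\ge\Delta^2$ for every $t$. ∎

### D. Convergence Rate of Subspace Iteration

Write $\varphi(x)=\min\{x,x^2\}$ for $x\ge0$.

**Lemma 4.** *On all admissible data, Algorithm 1 satisfies the following.*

1. *For $C=1$, $\min_tG(A,Z^t)\le8k/T$.*
2. *For every $\epsilon>0$ and all $C\ge C_0(d,k,\epsilon)$, $\min_tG(A,Z^t)<\varphi(k/T)+\epsilon$.*

*Proof.* For a frame $U$ and $s\in\mathbb Z$, let $P_s$ be the orthogonal projector onto $\operatorname{ran}(B^sU)$. Put $h(s)=\operatorname{tr}(AP_s)\in[0,k]$.

*Part 1.* Let $H=(U^\top B^2U)^{1/2}$, $H_0=U^\top BU$ and $U_+=BUH^{-1}$. Then $H^2-H_0^2=R^\top R$. Operator monotonicity of the square root gives $0\preceq H_0\preceq H\preceq2I$, so

$$\|R\|_F^2=\operatorname{tr}\big((H-H_0)(H+H_0)\big)\le4\operatorname{tr}(H-H_0).$$

Expanding $\operatorname{tr}\big((U_+-U)^\top B(U_+-U)\big)\ge0$ yields

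$$h(1)-h(0)\ge2\operatorname{tr}(H-H_0)\ge G(A,U)/8.$$

Summing along the iterates proves Part 1. The inequality also shows that $h$ is nondecreasing.

*Part 2.* Write $A=\int_0^1\Pi_\theta\,d\theta$, where $\Pi_\theta$ is the spectral projector for the eigenvalues above $\theta$. Let $\kappa(\theta)$ count the eigenvalues of $U^\top\Pi_\theta U$ in $(0,1)$. Then

$$\kappa(\theta)=\operatorname{rank}(\Pi_\theta U)+\operatorname{rank}((I-\Pi_\theta)U)-k,$$

and $4\|(I-UU^\top)\Pi_\theta U\|_F^2\le\kappa(\theta)$. By the triangle inequality,

$$G(A,U)\le\Big(\int_0^1\sqrt\kappa\Big)^2\le\varphi\Big(\int_0^1\kappa\Big).\tag{7}$$

The last step uses Jensen's inequality, and $\sqrt\kappa\le\kappa$ for integers $\kappa\ge0$.

If $\Pi_\theta$ is injective on a subspace, the image of that subspace under $B^s$ approaches $\operatorname{ran}\Pi_\theta$ in angle as $s\to\infty$. Hence

$$\liminf_{s\to\infty}\operatorname{tr}(\Pi_\theta P_s)\ge\operatorname{rank}(\Pi_\theta U).$$

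The same holds with $I-\Pi_\theta$ and $P_{-s}$. Fatou's lemma now gives $\lim_{s\to\infty}\big(h(s)-h(-s)\big)\ge\int_0^1\kappa$.

By (7), the open sets

$$\{(A,U):G(A,U)<\varphi(h(s)-h(-s))+\epsilon\},\qquad s=1,2,\dots,$$

cover the compact set of all pairs $(A,U)$. They increase with $s$, so one of them, with index $s_0$, is the whole set.

For $C\ge2s_0$, the intervals $[tC-s_0,tC+s_0]$, $1\le t\le T$, have disjoint interiors. Along the run, $h$ increases by at most $k/T$ on one of them. The iterate at its center satisfies the bound. ∎

### E. The Optimal Convergence Rate

**Theorem 5.** *Under A1 and A2, $\mathcal R(d,k,T)\le\varphi(k/T)$. Moreover:*

1. *If $d\ge2(T+2k)^2$, then $\mathcal R(d,k,T)\ge\max\{\lfloor k/T\rfloor,\lceil T/k\rceil^{-2}\}$. If also $k\mid T$ or $T\mid k$, then*
$$\mathcal R(d,k,T)=\min\Big\{\frac kT,\frac{k^2}{T^2}\Big\}.$$
2. *If $d\ge8\max\{k,T\}$, then $\mathcal R(d,k,T)\ge\varphi(k/T)/36$.*

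*For every method, each lower bound is reached on some data shared by all clients.*

*Proof.* The upper bound is Lemma 4.

*Part 1.* If $L\le k(m-1)$, the left side of (5) is at most $kd-d/m+k^2m$. So (5) holds whenever $d\ge2(km)^2$.

Apply Lemma 3(2) with $m=\lceil T/k\rceil+1$. If $T\le k$, also apply Lemma 3(1) with $m=2$ and $q=\lfloor k/T\rfloor$. In both cases $L\le k(m-1)$ and $km\le T+2k$.

*Part 2.* If $T\le k/2$, take $m=2$ and $q=\lfloor k/(2T)\rfloor\ge k/(4T)$. Then $L=qT\le k/2$, so the left side of (5) is at most $\frac32k(d/2+k)$. Thus (5) holds for $d\ge8k$, and Lemma 3(1) applies.

If $T>k/2$, take $L=T$ and $m=\lceil2T/k\rceil+2$. The left side of (5) is at most $kd/2+k(k+T)$, so (5) holds for $d\ge3k+2T$. Since $m-1\le6T/k$, Lemma 3(2) gives the bound $k^2/(36T^2)$. ∎

*Remark.* For $T\le k$ and $d\ge18k^2$, the optimum is at least $k/(2T)$, while Algorithm 1 with $C=1$ achieves $8k/T$. In this range, the order $1/T$ cannot be improved by a continuous method. All further computation and communication gain at most a factor of 16.

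## V. Consequences for Federated Algorithms

### A. Effect of Local Steps

The progress measure in [1, Sec. IV-E] is

$$\mathcal P^t=\sum_i\|U_i^t-Z^t\|_F^2+\sum_i\|\nabla F_i(U_i^t)\|_F^2,$$

with $F_i$ evaluated at $Z^t$ and $Y_i^t$.

**Corollary 6.** *Let $d\ge8\max\{k,T\}$. Fix any $N,C,\eta,\rho$, any initialization with orthonormal $U_i$, and any client schedule for FedPG. Some admissible data give*

$$G(A,Z^t)\ge\varphi(k/T)/36\qquad\text{for all }1\le t\le T.$$

*If $N=1$ and the initial dual variable is zero, the same bound holds for $\mathcal P^t$.*

*Proof.* The first statement is Theorem 5(2). In the second setting, the updates give $Z^t=U_1^t$ and $Y_1^t=0$ for all $t\ge1$. At a frame $U$, the Euclidean gradient of $\|(I-UU^\top)X_1\|_F^2$ is $-2(I-UU^\top)AU$. Hence $\mathcal P^t=G(A,Z^t)$. ∎

This bound does not depend on $C$. The rate $O(1/(C^2T))$ of [1, Sec. IV-F] therefore cannot hold for $\mathcal P^t$ with a constant that is independent of $C$ and uniform over admissible data. This remains true if the constant may depend on $d$, $k$ and $\rho$.

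### B. Effect of Restarts and Branching

Taking $b$ runs with different fixed seeds or hyperparameters gives a continuous method with $bT$ iterates. Theorem 5 thus covers restarts and grid search.

It also measures how much branching is needed. Call a continuous frame-valued map on a relatively open set of admissible data a *rule*.

**Corollary 7.** *Let $j\ge1$ be an integer and $d\ge2k^2(j+2)^2$. Consider families of rules whose domains cover the admissible data and whose outputs all have gradient norm below $1/j$. The smallest such family has exactly $kj+1$ rules.*

*Proof.* Suppose $kj$ rules suffice. Multiply each by a continuous function that is positive exactly on its domain and zero elsewhere, and extend by zero. This gives a continuous method with $T=kj$ and $\min_tG<j^{-2}$ on all data, contradicting Theorem 5(1).

Conversely, $\varphi(k/(kj+1))<j^{-2}$. Apply Lemma 4(2) with $T=kj+1$ and small $\epsilon$, and restrict each iterate to the open set where $G<j^{-2}$. ∎

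## VI. Conclusion

In sufficiently high dimension, continuity in the data fixes the optimal worst-case stationarity rate of federated PCA at order $\min\{k/T,k^2/T^2\}$. Neither local work nor communication can lower it, and the constant is exact when one of $k,T$ divides the other. Two questions remain open. For other pairs $(k,T)$, the high-dimensional bounds differ by a factor of up to four. For $T\gg k$, our matching method uses more than one $d\times k$ exchange per round, and we have not determined whether this is necessary.

## References

[1] T.-A. Nguyen, L. T. Le, T. D. Nguyen, W. Bao, S. Seneviratne, C. S. Hong, and N. H. Tran, "Federated PCA on Grassmann manifold for IoT anomaly detection," arXiv:2407.07421, 2024.

[2] X. Xiu, C. Huang, W. Zhang, and W. Liu, "Efficient personalized federated PCA with manifold optimization for IoT anomaly detection," arXiv:2602.12622, 2026.

[3] J. Liu, X. Ju, X. Xiu, and W. Liu, "FedSGN: Federated sparse Grassmann Newton learning for IoT anomaly detection," arXiv:2611.10718, 2026.

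[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[5] J. Kuczyński, "On the optimal solution of large eigenpair problems," *J. Complexity*, vol. 2, 1986.

[6] A. W. Chou, "On the optimality of Krylov information," *J. Complexity*, vol. 3, 1987.

[7] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *Proc. STOC*, 2018.

[8] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

[9] S. Smale, "On the topology of algorithms, I," *J. Complexity*, vol. 3, 1987.

[10] A. S. Schwarz, "The genus of a fibre space," *Amer. Math. Soc. Transl.*, vol. 55, 1966.

[11] K. Grove and G. K. Pedersen, "Diagonalizing matrices over $C(X)$," *J. Funct. Anal.*, vol. 59, 1984.

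[12] P. Blagojević and R. Karasev, "The Schwarz genus of the Stiefel manifold and counting geometric configurations," arXiv:1211.5003, 2012.

[13] A. Yu. Volovikov, "On the index of $G$-spaces," *Sb. Math.*, vol. 191, 2000.

[14] D. J. Benson and J. F. Carlson, "Projective resolutions and Poincaré duality complexes," *Trans. Amer. Math. Soc.*, vol. 342, 1994.

[15] J. D. Christensen, "Ideals in triangulated categories: Phantoms, ghosts and skeleta," *Adv. Math.*, vol. 136, 1998.

[16] M. Hochster, "Canonical elements in local cohomology modules and the direct summand conjecture," *J. Algebra*, vol. 84, 1983.

[17] A. Borel, "La cohomologie mod 2 de certains espaces homogènes," *Comment. Math. Helv.*, vol. 27, 1953.

[18] H. Matsumura, *Commutative Ring Theory*. Cambridge University Press, 1986.
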